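# How many competing risks can the Bernstein–von Mises theorem accommodate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Blasi and Hjort (2009) proved a Bernstein–von Mises theorem for a competing risks model with unspecified overall hazard and with log-odds of the $k$ causes linear in time. We determine how fast $k$ may grow with the sample size $n$. We assume a finite time window, independent censoring, bounded slopes, one cause of non-vanishing probability, and probabilities at least of order $1/k$ for the others. A posterior on this model can then satisfy the theorem for the cumulative incidence functions of groups of causes, uniformly in the groups and the true parameter, if and only if $k=o(\sqrt n)$. The beta process and Jeffreys priors attain this range. The converse covers every prior, including improper and data-dependent ones. For large $k$, there are a true parameter and a partition into a bounded number of groups for which the posterior lies, with high probability, at uniform distance at least of order $\min(k/n,1)$ from the true curves. This order is sharp for $k\ge\sqrt n$. The information is nevertheless in the data: for $k\le n^{1-\gamma}$, $\gamma>0$, an estimator with values outside the model retains the Gaussian finite-dimensional limits.

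*MSC:* 62F15; 62G20; 62N02

*Keywords:* Bernstein–von Mises theorem; Beta process; Competing risks; Increasing dimension; Lower bound; Plug-in property

## 1. Introduction

A Bernstein–von Mises (BvM) theorem for all smooth functionals allows one to compute a posterior once and use it for many questions. In event history analysis, BvM theorems are available for neutral to the right priors (Kim and Lee, 2004), multistate models (Kim et al., 2012) and priors on hazard rates (Castillo and van der Pas, 2021). De Blasi and Hjort (2009), DH henceforth, obtained one for a semiparametric model with a fixed number $k$ of competing risks. In registry data, however, causes are recorded in great detail and reported in broad groups, and different users form different groups. We ask how large $k$ can be if one posterior is to serve every grouping.

Work on growing dimension mostly concerns specified procedures. Portnoy (1988) treated the maximum likelihood estimator (MLE) in exponential families, while Ghosal (2000) and Boucheron and Gassiat (2009) treated posteriors. Katsevich (2023a) obtained a BvM theorem when the squared dimension is $o(n)$, up to a model-dependent factor. For a multinomial with cells of size $1/k$, that factor leads to the condition $k^3=o(n)$; the conjugate case is analysed more finely in Katsevich (2023b). Andresen and Spokoiny (2014) exhibit a critical dimension for the profile MLE. Castillo and Rousseau (2015) and Rosa (2026) identify biases of posteriors for functionals. Results of this kind leave open whether another prior would do better. The question is a real one, since the bias caused by incidental parameters can often be reduced (Hahn and Newey, 2004).

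Closer to our aim are limitations of all plug-in methods. Bickel and Ritov (2003) and Ritov et al. (2014) showed that, in white noise, the shrinkage needed for good global estimation spoils some linear functional. Han (2021) proved a lower bound for plug-in estimation of symmetric properties of a discrete distribution, under a global accuracy assumption. We borrow from these works the device of matching the functional to the parameter.

In this paper we show that, under conditions (A) and (B) below, $k=o(\sqrt n)$ is the exact range of the BvM theorem for grouped cumulative incidence functions, whatever the prior. The lower bound uses only the fact that a posterior is supported by the model. It requires neither bounded prior support nor global accuracy. When $k$ is of order $n$, it shows that no posterior is uniformly consistent for grouped curves, although the Aalen–Johansen estimator has error $O_p(n^{-1/2})$.

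The mechanism is geometric. Mixing members of an exponential family produces overdispersion (Shaked, 1980). When causes are pooled, errors in their slopes therefore contribute with the same sign to a suitable linear functional, and these errors cannot all be small.

## 2. Semiparametric competing risks models with many causes

Let $(T^0,D^0)$ be the time and type of failure, with $D^0\in\{1,\dots,k\}$ and $k=k_n\ge2$. The observation window is $[0,1]$. Put $z(t)=(1,t)^\top$ and $\theta=(\theta_1,\dots,\theta_{k-1})$, with $\theta_j=(\theta_{j1},\theta_{j2})^\top$ and $\theta_k=0$. In the DH model, the cause-specific conditional probabilities and the cumulative incidence functions are

$$
p_j(t,\theta)=\frac{e^{\theta_j^\top z(t)}}{\sum_{l\le k}e^{\theta_l^\top z(t)}},\qquad P_j(t)=\int_0^tp_j(s,\theta)\,dF(s). \tag{1}
$$

The distribution function $F$ of $T^0$ is unspecified. We identify measures with their distribution functions. Then (1) says that $dP_j=e^{\theta_j^\top z}dP_k$ and $\sum_jP_j(1)\le1$. A *group* is a set $J\subset\{1,\dots,k\}$, and a subscript $J$ denotes summation over $j\in J$.

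From now on $F$, $P_j$ and $p_j$ denote true values, and $\theta^0$ is the true parameter. The following conditions are in force throughout.

**(A)** The overall hazard rate $\alpha$ is continuous and positive on $[0,1]$. Censoring times are i.i.d. and independent of the failures. The probability $H(t)$ that a censoring time is at least $t$ satisfies $H(1)>0$. Neither $\alpha$ nor $H$ depends on $n$.

**(B)** For a fixed $M\ge1$, the parameter $\theta^0$ belongs to

$$
\Theta_k=\Big\{\theta:\ |\theta_{j2}|\le M\text{ and }e^{\theta_{j1}}\ge\frac1{Mk}\text{ for }j<k,\quad\sum_{j<k}e^{\theta_{j1}}\le M\Big\}.
$$

Thus the reference cause is common, while the others may be common or rare. For fixed $k$, every parameter satisfies (B) for some $M$. Condition (B) restricts only the truth, not priors or estimators.

We observe $n$ independent pairs $(T_i,D_i)$, with $D_i=0$ for a censored time. Let $Q_j(t)=\Pr(T_i\le t,D_i=j)$ and $Q=\sum_{j=1}^kQ_j$, so that $dQ_j=H\,dP_j$. Their empirical versions are $\hat Q_j$ and $\hat Q$. All limits hold along every non-random sequence of true parameters and groups, and hence uniformly in them.

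Section 3 treats frequentist estimation and Section 4 describes the priors. The main results are in Section 5, and the construction behind them is in Section 6. Proofs are collected in Section 7. Sections 8 and 9 discuss other forms of $p_j$ and the scope of the results.

## 3. Asymptotics for frequentist estimation

The likelihood factorizes into a term in $F$ and a term in $\theta$. The logarithm of the latter is

$$
\ell_n(\theta)=\sum_{i:D_i\ne0}\log p_{D_i}(T_i,\theta).
$$

Let $\hat\theta$ be its maximizer and $\hat F$ the Kaplan–Meier estimator, and obtain $\hat P_j$ by substituting them in (1). Write $U(\theta)=\nabla\ell_n(\theta)$, $U=U(\theta^0)$ and $\dot p_j=\nabla_\theta p_j(\cdot,\theta^0)$.

Define the symmetric matrix $V(t,\theta)$ by letting $h^\top V(t,\theta)h$ be the variance of $h_j^\top z(t)$ when $j$ has law $p(t,\theta)$, with $h_k=0$. Put

$$
\Sigma=\int V(t,\theta^0)\,dQ(t),\qquad \Sigma_n(\theta)=\int V(t,\theta)\,d\hat Q(t)=-n^{-1}\nabla^2\ell_n(\theta).
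$$

Under (A), $\sqrt n(\hat F-F)$ converges weakly to $G=(1-F)W(\sigma^2)$, where $W$ is Brownian motion and $\sigma^2(t)=\int_0^t\alpha/\{(1-F)H\}\,ds$ (Andersen et al., 1993, Section IV.3). With $\upsilon\sim N(0,\Sigma^{-1})$ independent of $G$, define

$$
Z_J(t)=\int_0^tp_J\,dG+\int_0^t\dot p_J^\top\upsilon\,dF. \tag{2}
$$

For fixed $k$, this is the limit process of DH summed over $J$. Integrals of smooth functions against processes are defined by parts. The sample counterpart of (2) is

$$
X_J(t)=\sqrt n\int_0^tp_J\,d(\hat F-F)+n^{-1/2}\int_0^t\dot p_J^\top\Sigma^{-1}U\,dF.
$$

We say that two sequences of laws *merge* if their bounded Lipschitz distance tends to zero. Function spaces carry the supremum norm, with outer expectations where needed.

**Theorem 1.** *If $k\log k=o(n)$, then $\hat\theta$ exists with probability tending to one, and*

$$
\|\hat P_J-P_J-n^{-1/2}X_J\|_\infty=O_p(k/n).
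$$

*Moreover, for each fixed $m$, the laws of $(X_{J_r})_{r\le m}$ and $(Z_{J_r})_{r\le m}$ merge.*

The next result provides benchmarks for the lower bound.

**Theorem 2.** *The following hold, with estimators that do not depend on the groups.*

(i) *For every sequence $k$, the Aalen–Johansen estimator of $P_J$ has uniform error $O_p(n^{-1/2})$.*

(ii) *For every sequence $k$, there is an estimator of the form (1) whose uniform error for $P_J$ is $O_p(\min\{n^{-1/2}+k/n,1\})$.*

(iii) *If $k\le n^{1-\gamma}$ for some $\gamma>0$, there are data-dependent signed measures $\check P_1,\dots,\check P_k$ such that, for each fixed $m$, the laws of*

$$
\big(\sqrt n\{\check P_{J_r}(t_r)-P_{J_r}(t_r)\}\big)_{r\le m}\quad\text{and}\quad\big(Z_{J_r}(t_r)\big)_{r\le m}
$$

*merge for all groups $J_r$ and times $t_r\in[0,1]$.*

## 4. Bayesian inference

For the positive result we follow DH and take the cumulative overall hazard to be a beta process (Hjort, 1990), independent of $\theta$. We assume that its concentration function and the density of its prior mean are continuous and positive on $[0,1]$. A posterior draw $(\tilde F,\tilde\theta)$ has independent components. By Kim and Lee (2004), see also (15) in DH,

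$$
\sqrt n(\tilde F-\hat F)\mid\text{data}\ \to_d\ G\quad\text{in probability}. \tag{3}
$$

This statement does not involve the failure types, so it is unaffected by $k$.

Put $\omega_j=e^{\theta^0_{j1}}$ and

$$
\|h\|^2=\sum_{j<k}\omega_j|h_j|^2,\qquad\|x\|_*^2=\sum_{j<k}\frac{|x_j|^2}{\omega_j},\qquad\mathcal B=\{\theta:\max_j|\theta_j-\theta_j^0|\le1\}.
$$

The prior density $\pi$ of $\theta$ may be improper or data-dependent, subject to the following condition.

**(C)** For a constant $C_0$, with probability tending to one, $\pi$ is positive and continuously differentiable on $\mathcal B$, and

$$
\sup_{\mathcal B}\|\nabla\log\pi\|_*\le C_0k,\qquad \sup\pi\le C_0^k\inf_{\mathcal B}\pi.
$$

The flat prior satisfies (C). In Section 7.3 we verify (C) for the Jeffreys prior $\pi\propto\{\det\Sigma_n(\theta)\}^{1/2}$ used by DH, and for a proper prior that does not depend on the data.

For the negative results we allow much more. A *procedure* $\Pi_n$ is any Markov kernel from the data to pairs $(\tilde F,\tilde\theta)$, where $\tilde F$ is a subprobability measure on $[0,1]$ and $\tilde\theta\in\mathbb R^{2k-2}$. It induces curves $\tilde P_j$ through (1). All posteriors on the model are procedures, including those from hierarchical or empirical priors. So are penalized likelihood estimators, and estimators obtained by correcting the bias of $\hat\theta$.

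## 5. BvM theorem and its limit

**Definition.** A sequence of procedures has the *BvM property* if the following holds for every fixed $m$ and every sequence of parameters $\theta^0\in\Theta_k$ and groups $J_1,\dots,J_m$. There are statistics $P_1^*,\dots,P_m^*$ such that

- the law of $(\sqrt n(P_r^*-P_{J_r}))_{r\le m}$ merges with that of $(Z_{J_r})_{r\le m}$;
- the conditional law of $(\sqrt n(\tilde P_{J_r}-P_r^*))_{r\le m}$ given the data merges with the same law, in probability.

The centring statistics may depend on the groups and need not belong to the model.

**Theorem 3.** *If $k=o(\sqrt n)$ and (C) holds, then*

$$
d_{\rm TV}\big(\pi(\cdot\mid{\rm data}),\,N(\hat\theta,(n\Sigma)^{-1})\big)=O_p(k/\sqrt n),
$$

*and the posterior of Section 4 has the BvM property with centring $\hat P_{J_r}$.*

Our main result is a finite-sample lower bound.

**Theorem 4.** *For each $\varepsilon>0$ there are $m$, $k_0$ and $c>0$, depending only on $\varepsilon$ and $\alpha$, with the following property. For every $n\ge1$, every $k\ge k_0$ and every procedure $\Pi_n$, there are $\theta^0\in\Theta_k$ and a non-random partition $(J_r)$ of the causes into at most $m$ groups such that*

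$$
E_{\theta^0}\,\Pi_n\Big\{\max_r\|\tilde P_{J_r}-P_{J_r}\|_\infty\ge c\min(k/n,1)\ \Big|\ {\rm data}\Big\}\ge1-\varepsilon. \tag{4}
$$

*Within each group, all causes have the same parameter $\theta^0_j$.*

By Theorem 2(ii), the order in (4) is exact for $k\ge\sqrt n$.

The bound also applies to credible bands. Suppose a region for these grouped curves always has posterior probability at least $1/2$ and diameter less than $c\min(k/n,1)$. By Markov's inequality, its coverage at $\theta^0$ is at most $2\varepsilon$.

When $k$ is of order $\sqrt n$, (4) is still compatible with root-$n$ contraction. The proof gives a one-sided inequality that settles this case too.

**Theorem 5.** *A sequence of procedures with the BvM property exists if and only if $k=o(\sqrt n)$.*

## 6. A least favourable family

Put $K=k-1$ and $s=\frac12\min(\sqrt{K/n},1)$, and fix an integer $R\ge1$. Consider the parameters

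$$
\theta^0_j=(-\log K,\ b_j)^\top,\qquad b_j\in\{rs/R:\ r=-2R,\dots,2R\},\quad j<k. \tag{5}
$$

All of them belong to $\Theta_k$. The partition consists of $\{k\}$ and the sets $J_r=\{j<k:b_j=rs/R\}$, so it has at most $4R+2$ groups. Each rare cause yields of the order of $n/K$ failures, too few to identify its slope on this grid.

Since causes in the same group share their slope, the grouped data again follow (1), now with a bounded number of causes. Grouping first and then fitting thus brings one back to the DH model in bounded dimension. Theorem 4 concerns fitting first and grouping afterwards. It holds even if the procedure is told $\alpha$, $H$ and all the intercepts.

## 7. Proofs of results in Sections 3 and 5

Positive constants $c,C$ may change from line to line. They do not depend on $n$, $k$, $\theta^0$ or the groups. Let $\|f\|_v$ be the sum of the supremum norm and the total variation of $f$. We repeatedly use

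$$
\Big|\int f\,d\Delta\Big|\le2\|f\|_v\|\Delta\|_\infty \tag{6}
$$

for signed measures $\Delta$, and the Dvoretzky–Kiefer–Wolfowitz bound $\|\hat Q_J-Q_J\|_\infty=O_p(n^{-1/2})$. Let $\mathcal T$ be generated by the times $T_i$ and the censoring indicators. Given $\mathcal T$, the observed types are independent with laws $p(T_i,\theta^0)$. In Sections 7.1–7.3 we discard events of vanishing probability.

### 7.1. Proof of Theorem 1

*Local bounds.* On $\mathcal B$ we have $c\omega_j\le p_j(t,\theta)\le C\omega_j$ for $j\le k$, where $\omega_k=1$. Put $x_j=h_j^\top z(t)$ and $\bar x=\sum_jp_j(t,\theta)x_j$. By Cauchy–Schwarz, $|\bar x|\le C\|h\|$ and

$$
p_k(t,\theta)\sum_{j<k}p_j(t,\theta)x_j^2\le h^\top V(t,\theta)h\le\sum_{j<k}p_j(t,\theta)x_j^2.
$$

The matrix $\int zz^\top d\hat Q$ converges to the positive definite matrix $\int zz^\top dQ$. Hence

$$
c\|h\|^2\le h^\top\Sigma_n(\theta)h\le C\|h\|^2,\qquad\theta\in\mathcal B, \tag{7}
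$$

and the same bounds hold for $\Sigma$. Since $\|h^\top V(\cdot,\theta^0)h\|_v\le C\|h\|^2$, (6) gives

$$
\|(\Sigma_n(\theta^0)-\Sigma)h\|_*\le C\|\hat Q-Q\|_\infty\|h\|. \tag{8}
$$

The first two derivatives of $p_j(t,\theta)$ in direction $h$ are $p_j(t,\theta)(x_j-\bar x)$ and $p_j(t,\theta)\{(x_j-\bar x)^2-h^\top Vh\}$. Thus, on $\mathcal B$,

$$
|\partial_hp_j|+|\partial_t\partial_hp_j|\le C\omega_j(|h_j|+\|h\|),\qquad|\partial_h^2p_j|\le C\omega_j(|h_j|^2+\|h\|^2). \tag{9}
$$

In particular, $\|\dot p_J(t)\|_*\le C$.

Let $q(h)=\sum_{j<k}\omega_j|h_j|^4$, so that $\|h\|^4\le Mq(h)$. The $j$-th block of $U(\theta)/n$ is $\int z\,d\hat Q_j-\int zp_j(\cdot,\theta)\,d\hat Q$. For $\theta^0+h\in\mathcal B$, (8) and (9) therefore yield

$$
\begin{aligned}
U(\theta^0+h)/n&=U/n-\Sigma h+R_n(h),\\
\|R_n(h)\|_*^2&\le Cq(h)+C\|\hat Q-Q\|_\infty^2\|h\|^2.
\end{aligned} \tag{10}
$$

For such $h$ and any subprobability measure $\tilde F$, (6) and (9) give, uniformly in $t$,

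$$
\begin{aligned}
\int_0^tp_J(\cdot,\theta^0+h)\,d\tilde F-P_J(t)={}&\int_0^tp_J\,d(\tilde F-F)+\int_0^t\dot p_J^\top h\,dF\\
&+O\big(\|h\|^2+\|h\|\|\tilde F-F\|_\infty\big).
\end{aligned} \tag{11}
$$

*The MLE.* Put $\xi_j=U_j/(n\omega_j)$. This is an average of i.i.d. centred vectors whose lengths and second moments are at most $C/\omega_j$. Since $\omega_j\ge1/(Mk)$, moment bounds and Bernstein's inequality give

$$
E\|\xi\|^2\le Ck/n,\qquad Eq(\xi)\le Ck^2/n^2,\qquad\max_j|\xi_j|=o_p(1).
$$

Let $\theta^0+\hat h$ maximize $\ell_n$ on $\mathcal B$. Comparing it with $\theta^0$ and using (7), we get $\|\hat h\|\le C\|\xi\|$. Next let $\theta'$ be obtained from $\theta^0+\hat h$ by resetting block $j$ to $\theta_j^0$. By (7) and (9),

$$
0\le\ell_n(\theta^0+\hat h)-\ell_n(\theta')\le n\omega_j\big\{(|\xi_j|+C\|\hat h\|)|\hat h_j|-c|\hat h_j|^2\big\}.
$$

Hence $|\hat h_j|\le C(|\xi_j|+\|\xi\|)$, and so

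$$
\max_j|\hat h_j|=o_p(1),\qquad\|\hat h\|^2=O_p(k/n),\qquad q(\hat h)=O_p(k^2/n^2). \tag{12}
$$

The maximizer is interior, so by concavity it is the MLE. Now (10) gives $\|\hat h-\Sigma^{-1}U/n\|=O_p(k/n)$, and (11) proves the first assertion.

*Gaussian approximation.* Let $v$ be either $\upsilon$ or $n^{-1/2}\Sigma^{-1}U$. In both cases $v$ is centred with covariance $\Sigma^{-1}$, so $E\int(\dot p_J^\top v)^2dF\le C$. By Cauchy–Schwarz, the second terms of $X_J$ and $Z_J$ have Hölder-$\frac12$ norms bounded in probability, and are therefore tight. In particular,

$$
\|Z_J\|_\infty=O_p(1)\quad\text{for every sequence }k. \tag{13}
$$

The functions $p_J$ have uniformly bounded first and second derivatives. Any subsequence thus has a further subsequence along which the $p_{J_r}$ converge in $C^1[0,1]$ and the covariance functions of the second terms converge. Along it, the first terms of $X_{J_r}$ and $Z_{J_r}$ have the same joint limit.

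Given $\mathcal T$, the second term of $X_J(t)$ is a sum of independent centred variables, each bounded by $C\sqrt{k/n}$. By (8), the conditional covariances differ from the corresponding covariances in (2) by $o_p(1)$. Lindeberg's theorem, applied conditionally, gives the required Gaussian limit. It also gives asymptotic independence from the first terms, which are $\mathcal T$-measurable. □

### 7.2. Proof of Theorem 2

*Part (i).* Put $\hat H(t)=\#\{i:T_i\ge t\}/[n\{1-\hat F(t-)\}]$. This function is nonincreasing and $\mathcal T$-measurable, and $\|\hat H-H\|_\infty=O_p(n^{-1/2})$. For any finite measure $\mu$, (6) gives

$$
\sup_t\Big|\int_0^t\frac{d\mu}{\hat H}-P_J(t)\Big|\le C\|\mu-Q_J\|_\infty+C\|\hat H-H\|_\infty. \tag{14}
$$

The Aalen–Johansen estimator corresponds to $\mu=\hat Q_J$.

*Part (ii).* We may assume $k\le n$. For a measure $\nu$, let $\nu^b$ be the probability measure proportional to $e^{bt}d\nu(t)$. Write $b_j=\theta^0_{j2}$ and $\delta=\|\hat Q_k-Q_k\|_\infty$.

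Given $D_1,\dots,D_n$, the failure times are independent, and those of type $j$ have law $Q_k^{b_j}$. Let $N_j$ be their number, $\bar T_j$ their average and $\mu_j$ their expectation. The density of $Q_k$ lies between positive constants. For $|b|\le M+3$ and small $\delta$, the means of $Q_k^b$ and $\hat Q_k^b$ therefore differ by $O(\delta)$, and both have derivative at least $c$ in $b$.

For $j<k$, choose $\tilde b_j\in[-M-1,M+1]$ so that the mean of $\hat Q_k^{\tilde b_j}$ is closest to $\bar T_j$. Take $\tilde b_j=0$ if $N_j=0$. Set

$$
\tilde Q_j=n^{-1}\max(N_j,1)\,\hat Q_k^{\tilde b_j},\qquad\tilde Q_k=\hat Q_k.
$$

Replacing $\hat Q_k$ by $Q_k$ in this construction changes $\tilde b_j$ and the fitted distribution function by $O(\delta)$. A Taylor expansion in the mean then gives, for $N_j>0$,

$$
\hat Q_k^{\tilde b_j}(t)=Q_k^{b_j}(t)+\Gamma_j(t)(\bar T_j-\mu_j)+O\{\delta+(\bar T_j-\mu_j)^2\}.
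$$

Here $\Gamma_j(t)$ is the derivative of $Q_k^b(t)$ with respect to the mean. It vanishes at zero and is uniformly Lipschitz in $t$.

We have $E\sum_jN_j(\bar T_j-\mu_j)^2\le k$. For $k\notin J$, it follows that $\tilde Q_J(t)$ equals

$$
\frac1n\sum_{i:D_i\in J}\big\{Q_k^{b_{D_i}}(t)+\Gamma_{D_i}(t)(T_i-\mu_{D_i})\big\}
$$

up to a uniform error $O_p(n^{-1/2}+k/n)$. The display is an average of i.i.d. uniformly Lipschitz functions that vanish at zero and have mean $Q_J$. Its uniform deviation from $Q_J$ is at most the $L^2$ deviation of its derivative, which is $O_p(n^{-1/2})$.

Now apply (14) to the measures $d\tilde Q_j/\hat H$. If their total mass exceeds one, normalize them, at a cost of the same order. The result has the form (1).

*Part (iii).* We subtract from the Aalen–Johansen estimator a nearly unbiased estimate of its excess noise.

*Step 1: the excess noise.* Fix $J$ and $t$. Put $g_j=1\{j\in J\}1_{[0,t]}$ and $\bar g=\sum_jg_jp_j$, and define

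$$
a=\sum_j\int g_j\dot p_j\,dF,\quad w=\Sigma^{-1}a,\quad\bar w=\sum_{j<k}p_jw_j^\top z,\quad f_j=\frac{g_j-\bar g}{H}+\bar w. \tag{15}
$$

Then $\|w\|\le C$ and $\max_j\|f_j\|_v\le C$.

The Aalen–Johansen estimator of $P_J(t)$ equals $\int\bar g\,d\hat F+\sum_j\int(g_j-\bar g)\hat H^{-1}d\hat Q_j$. Computing the variance given $\mathcal T$ shows that replacing $\hat H$ by $H$ costs $O_p(1/n)$. Also $w^\top U/n=\sum_j\int(w_j^\top z-\bar w)\,d\hat Q_j$, with $w_k=0$. The estimator is therefore

$$
P_J(t)+n^{-1/2}X_J(t)+\sum_{j\le k}\int e_j\,d\hat Q_j+O_p(1/n),\qquad e_j=f_j-w_j^\top z. \tag{16}
$$

Direct calculation gives $\sum_jp_je_j=0$ and, for $j<k$, $\int ze_j\,dQ_j=a_j-(\Sigma w)_j=0$. Let $f_j^\perp$ denote the residual of $f_j$ after projection on affine functions in $L^2(Q_j)$. Then $e_j=f_j^\perp$ for $j<k$, and the sum in (16) equals

$$
S(f)=\sum_{j<k}\int f_j^\perp\,\big(d\hat Q_j-e^{z^\top\theta_j^0}d\hat Q_k\big).
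$$

For any bounded non-random $f$, the variable $S(f)$ is an average of i.i.d. centred variables bounded by $C\max_j\|f_j\|_\infty$. Hence

$$
ES(f)^2\le Cn^{-1}\max_j\|f_j\|_\infty^2. \tag{17}
$$

*Step 2: a jackknife.* We use the generalized jackknife of Schucany et al. (1971). Fix an integer $m_0>1/(2\gamma)$. Let $\phi$ have $2m_0$ bounded derivatives, and let $\bar T$ be the average of $N$ i.i.d. variables in $[0,1]$ with mean $\mu$. The central moments of $\bar T$ are polynomials in $1/N$, so Taylor's formula gives

$$
E\phi(\bar T)=\phi(\mu)+\sum_{i=1}^{m_0-1}c_iN^{-i}+O(N^{-m_0}),
$$

with $c_i$ not depending on $N$.

Choose $\lambda_1,\dots,\lambda_{m_0}$ with $\sum_l\lambda_l=1$ and $\sum_l\lambda_ll^{-i}=0$ for $1\le i<m_0$. For each $l$, average $\phi$ of the subsample mean over all subsamples of size $l\lfloor N/m_0\rfloor$. Let $\mathcal J\phi$ be the combination of these averages with weights $\lambda_l$. Then

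$$
\mathcal J\phi=\phi(\mu)+\phi'(\mu)(\bar T-\mu)+\rho,\qquad|E\rho|\le CN^{-m_0},\quad E\rho^2\le CN^{-2}. \tag{18}
$$

The last bound follows from a second-order expansion and the fourth moment of a subsample mean.

*Step 3: estimating $S(f)$.* Let $f$ be non-random with $\max_j\|f_j\|_v\le C$. Take a smooth function $\chi$ equal to one on $[-M-1,M+1]$ and to zero outside $[-M-2,M+2]$. Define

$$
\hat\phi_j(\mu)=\chi(b)\int f_j\,d\hat Q_k^b,
$$

where $b$ is chosen so that $\hat Q_k^b$ has mean $\mu$. Put $\hat\phi_j(\mu)=0$ if there is no such $b$. Define $\phi_j$ likewise from $Q_k$. These functions have uniformly bounded derivatives of each fixed order, and $\hat\phi_j'(\mu_j)-\phi_j'(\mu_j)=O(\delta)$.

With $\mathcal J_j$ computed from the times of type $j$, set

$$
\hat S(f)=\sum_{j<k}\Big\{\int f_j\,d\hat Q_j-\frac{N_j}n\mathcal J_j\hat\phi_j\Big\}.
$$

Condition on $D_1,\dots,D_n$ and on the times of type $k$. We may assume $\min_jN_j\ge cn/k$. The remainders in (18) are conditionally independent, so together they contribute $O_p\{(k/n)^{m_0}+\sqrt k/n\}=o_p(n^{-1/2})$. Replacing $\hat\phi_j'(\mu_j)$ by $\phi_j'(\mu_j)$ costs $O_p(\delta/\sqrt n)$. Moreover, $x\mapsto\phi_j(\mu_j)+\phi_j'(\mu_j)(x-\mu_j)$ is the affine projection of $f_j$. Therefore

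$$
\hat S(f)=\sum_{j<k}\Big[\int f_j^\perp d\hat Q_j-\frac{N_j}n\{\hat\phi_j(\mu_j)-\phi_j(\mu_j)\}\Big]+o_p(n^{-1/2}).
$$

The difference in braces is $\int f_j^\perp d\hat Q_k^b$, where $b=b_j+O(\delta)$ matches the mean $\mu_j$. Orthogonality gives $\int f_j^\perp e^{bx}dQ_k(x)=O(\delta^2)$. By (6), the difference is thus

$$
\frac1{Q_j(1)}\int f_j^\perp e^{z^\top\theta_j^0}d\hat Q_k+O(\delta^2),
$$

and the leading term is $O(\delta)$. Since $\sum_j|N_j/n-Q_j(1)|=O_p(\sqrt{k/n})$, we conclude that

$$
\hat S(f)=S(f)+o_p(n^{-1/2}). \tag{19}
$$

*Step 4: estimating $f$.* Set aside $\lceil n/\log n\rceil$ observations. From them compute $\hat\theta$, $\hat F$, $\hat H$ and $\Sigma_n(\hat\theta)$, and substitute these in (15) to obtain $\hat a$, $\hat w$ and $\hat f$.

By (12), $p_j(\cdot,\hat\theta)/p_j\to1$ in probability, uniformly in $j$ and time. A variance is a minimum of weighted mean squares, so the ratio of the corresponding quadratic forms $h^\top Vh$ also tends to one uniformly. Next, $a_j=\int z(g_j-\bar g)p_j\,dF$, so (6) gives $\max_j|\hat a_j-a_j|/\omega_j=o_p(1)$. With (7) and (8), this yields $\|\hat w-w\|=o_p(1)$. Hence $\max_j\|\hat f_j-f_j\|_\infty=o_p(1)$ and $\max_j\|\hat f_j\|_v\le C$.

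On the remaining observations, compute the Aalen–Johansen estimator minus $\hat S(\hat f)$. Conditionally on the first subsample, (16), (17) and (19) reduce its normalized error to $X_J(t)+o_p(1)$. Theorem 1 gives the stated limits.

Finally, the estimator is a linear combination of the values $g_j(T_i)$, with coefficients that do not depend on $g$. These coefficients define the signed measures $\check P_j$. □

### 7.3. Proof of Theorem 3

We use the following consequence of the logarithmic Sobolev and Pinsker inequalities. It is Lemma 2.11 of Katsevich (2023a), and the technique goes back to Kasprzak et al. (2022). Let $\mu\propto e^\ell$ on an ellipsoid, with $-h^\top\nabla^2\ell\,h\ge cn\|h\|^2$ there. For any probability $\mu'$ with a positive $C^1$ density on that ellipsoid,

$$
d_{\rm TV}(\mu,\mu')^2\le Cn^{-1}E_{\mu'}\|\nabla\log(d\mu'/d\mu)\|_*^2. \tag{20}
$$

*Localization.* Put $d=2k-2$, $x_j=\sqrt{n\omega_j}(\theta_j-\hat\theta_j)$ and $\rho^2=n/(4Mk)$. Then $\rho^2/d\to\infty$. By (12), the ellipsoid $\mathcal K=\{|x|\le\rho\}$ lies in $\mathcal B$.

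On $\mathcal K$, the difference $\ell_n(\theta)-\ell_n(\hat\theta)$ lies between $-C|x|^2$ and $-c|x|^2$. Outside $\mathcal K$, it is at most $-c\rho|x|$ by concavity. The integral of its exponential with respect to $x$ is therefore at least $e^{-Cd}$ over $[-1,1]^d$. Over $\mathcal K^c$ it is at most $e^{-c\rho^2/2}(C\sqrt d/\rho)^d$. By (C),

$$
\pi(\mathcal K^c\mid\text{data})\le C^ke^{-cn/k}=O(k/\sqrt n).
$$

By (7) and Markov's inequality, $N(\hat\theta,(n\Sigma)^{-1})$ gives $\mathcal K^c$ mass at most $Ck^2/n$.

*Comparison on $\mathcal K$.* Let $\mu\propto e^{\ell_n}$ on $\mathcal K$. If $\mu'$ is the posterior conditioned on $\mathcal K$, then (C) bounds the right side of (20) by $Ck^2/n$.

If $\mu'$ is the Gaussian law conditioned on $\mathcal K$, then (10) gives, with $h=\theta-\theta^0$,

$$
\nabla\log(d\mu'/d\mu)=-n\{R_n(h)-R_n(\hat h)\}.
$$

Under the Gaussian law, $E|\theta_j-\hat\theta_j|^4\le C(n\omega_j)^{-2}$, so $Eq(\theta-\hat\theta)\le Ck^2/n^2$. By (10) and (12), the right side of (20) is $O_p(k^2/n)$. This proves the total variation bound.

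We may now replace $\tilde\theta$ by $\hat\theta+\upsilon/\sqrt n$. Applying (11) twice gives

$$
\sqrt n(\tilde P_J-\hat P_J)(t)=\sqrt n\int_0^tp_J\,d(\tilde F-\hat F)+\int_0^t\dot p_J^\top\upsilon\,dF+O_p(k/\sqrt n),
$$

uniformly in $t$. The BvM property follows from (3) and Theorem 1. □

*Verification of (C) for the Jeffreys prior.* For every $\theta$ we have $\operatorname{tr}\Sigma_n(\theta)\le2$, and hence $\det\Sigma_n(\theta)\le(2/d)^d$. On $\mathcal B$, (7) gives $\det\Sigma_n(\theta)\ge(c/k)^d$. This proves the second inequality in (C).

Let $h$ be a Euclidean unit vector supported on block $j$. For $v\in\mathbb R^d$, put $y_l=v_l^\top z$ and $\bar y=\sum_lp_l(\cdot,\theta)y_l$. On $\mathcal B$,

$$
|v^\top(\partial_hV)v|=\big|p_j(\cdot,\theta)\,h_j^\top z\,\{(y_j-\bar y)^2-v^\top Vv\}\big|\le C\omega_j(|v_j|^2+\|v\|^2).
$$

Integrate against $\hat Q$ and average over $v\sim N(0,\Sigma_n(\theta)^{-1})$. By (7),

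$$
2|\partial_h\log\pi|=|\operatorname{tr}(\Sigma_n^{-1}\partial_h\Sigma_n)|\le C(1+k\omega_j).
$$

Since $\sum_{j<k}(1+k\omega_j)^2/\omega_j\le Ck^2$, the first inequality follows.

*A proper prior.* Let all coordinates be independent, with $e^{\theta_{j1}}$ exponential of mean $1/k$ and $\theta_{j2}$ standard normal. The same blockwise gradient bound holds. The density is at most one everywhere and at least $e^{-Ck}$ on $\mathcal B$, so (C) is satisfied.

### 7.4. Proofs of Theorems 4 and 5

We use the family (5). Let $I=\{j<k:|b_j|\le s\}$, which is the union of the groups $J_r$ with $|r|\le R$. For a draw from the procedure, write $\tilde b_j=\tilde\theta_{j2}$ and $\tilde w_j=\tilde P_j(1)$. Call $j$ a *hit* if $j\in I$ and $|\tilde b_j-b_j|<s/(2R)$. With $\kappa=F(1)/\{e(1+e)\}$, we have $P_j(1)\ge\kappa/K$ for all $j<k$.

A procedure can shift mass towards the causes whose slopes seem best determined. The first lemma shows that this does not help.

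**Lemma 1.** *For every procedure, there is a parameter in (5) under which the event*

$$
\mathcal E=\Big\{|I|\ge K/4,\ \sum_{j\text{ a hit}}\tilde w_j\le\kappa/16\Big\}
$$

*has probability at least $1-e^{-K/8}-16/(\kappa R)$, jointly over the data and the draw.*

**Proof.** Draw the $b_j$ independently and uniformly from the grid. Fix the data and all slopes except $b_j$, and let $l(b)$ be the log-likelihood in that slope. For $|b|\le1$ we have $p_j(t,\theta)\le e/K$, so

$$
l''(b)=-\sum_{i:D_i\ne0}T_i^2p_j(T_i,\theta)\{1-p_j(T_i,\theta)\}\ge-en/K.
$$

For $|b|\le s$ and $|x|\le s$, it follows that $l(b+x)+l(b-x)\ge2l(b)-e/4$. Hence

$$
e^{l(b+x)}+e^{l(b-x)}\ge2e^{-e/8}e^{l(b)}\ge e^{l(b)}.
$$

Sum this over $x=s/R,2s/R,\dots,s$. It shows that, whatever the data, each grid point in $[-s,s]$ has conditional probability at most $1/R$ of being $b_j$.

Given the data, the draw is independent of the true slopes. At most one grid point is at distance less than $s/(2R)$ from $\tilde b_j$. Since $\sum_j\tilde w_j\le1$, the expected total weight of the hits is at most $1/R$.

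Markov's inequality bounds the probability that this weight exceeds $\kappa/16$ by $16/(\kappa R)$. Hoeffding's inequality gives $\Pr(|I|<K/4)\le e^{-K/8}$. The claimed bound thus holds on average over (5), and hence for some member. □

Fix that parameter and put $\nu=P_k$. Its density lies between positive constants depending only on $\alpha$. For $|b|\le1$, let $u_b$ be the monic quadratic orthogonal to $1$ and $t$ under $e^{bt}d\nu(t)$. Its coefficients are bounded and Lipschitz in $b$. As before, $\tilde\nu^{b}$ denotes the probability measure proportional to $e^{bt}d\tilde\nu(t)$.

**Lemma 2.** *There are $c,C,\delta_0>0$, depending only on $\alpha$, such that the following holds. Let $\tilde\nu$ be a measure with $\delta=\|\tilde\nu-\nu\|_\infty\le\delta_0$, and put $\lambda=\int u_0\,d(\tilde\nu-\nu)/\nu(1)$. Then, for $|b|\le s$ and every $\tilde b\in\mathbb R$,*

$$
\int u_b\,d\tilde\nu^{\tilde b}\ge c\min\{(\tilde b-b)^2,1\}+\lambda-C\delta(s+\delta). \tag{21}
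$$

**Proof.** As an orthogonal polynomial, $u_b$ has two distinct roots $t_1,t_2$ in $(0,1)$. Orthogonality to $t-t_2$ shows that $t_1$ is the mean of the law proportional to $(t-t_2)^2e^{bt}d\nu$. This law has a uniformly bounded density, and the same argument applies to $t_2$. Both roots therefore lie in $[4a,1-4a]$ for a constant $a>0$. In particular, $u_b\ge4a^2$ on $[0,2a]\cup[1-2a,1]$.

*Large slopes.* For small $\delta_0$, the measure $\tilde\nu$ gives mass at least $c$ to each of $[0,a]$ and $[1-a,1]$. Hence $\tilde\nu^{\tilde b}$ gives mass at most $Ce^{-a|\tilde b|}$ to $(2a,1-2a)$. There is thus a constant $\Lambda$ such that the left side of (21) is at least $2a^2$ whenever $|\tilde b|>\Lambda$. Since $|\lambda|\le C\delta_0$, this proves (21) for such $\tilde b$, after decreasing $\delta_0$.

*Bounded slopes.* Let $|\tilde b|\le\Lambda$ and $x=\tilde b-b$. The difference between $e^{xt}$ and its linear interpolant at $t_1,t_2$ is $\frac12x^2e^{x\zeta(t)}u_b(t)$, for some $\zeta(t)\in[0,1]$. By orthogonality,

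$$
\int u_be^{\tilde bt}d\nu=\frac{x^2}2\int u_b^2\,e^{x\zeta(t)+bt}d\nu\ge cx^2.
$$

By (6),

$$
\begin{aligned}
\int u_be^{\tilde bt}d(\tilde\nu-\nu)&=\lambda\nu(1)+O\{\delta(|x|+s)\},\\
\int e^{\tilde bt}d\tilde\nu&=\nu(1)+O(|x|+s+\delta).
\end{aligned}
$$

The last integral also lies between positive constants. So the left side of (21) is at least $cx^2+\lambda-C\delta(|x|+s+\delta)$. The bound $C\delta|x|\le cx^2/2+C'\delta^2$ completes the proof. □

**Proof of Theorem 4.** Choose $R\ge32/(\kappa\varepsilon)$ and $k_0\ge2$ with $e^{-(k_0-1)/8}\le\varepsilon/2$. Then $\Pr(\mathcal E)\ge1-\varepsilon$. Constants may now depend on $R$.

Put $u_*(t)=-K^{-1}\sum_{j\in I}u_{b_j}(t)e^{b_jt}$, and define a linear functional of the grouped curves by

$$
L(\tilde P)=\sum_{|r|\le R}\int u_{rs/R}\,d\tilde P_{J_r}+\int u_*\,d\tilde P_k. \tag{22}
$$

Its norm with respect to the supremum norm is bounded. By orthogonality, $L(P)=0$ and $\int u_*\,d\nu=0$.

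Let $\eta\le1$ be the largest uniform error of $\tilde P$ over the groups of the partition. We claim that

$$
L(\tilde P-P)\ge cs^2-C\eta^2\quad\text{on }\mathcal E. \tag{23}
$$

It suffices to treat the case $\eta\le\min\{\delta_0,\kappa/(16R+8)\}$. Otherwise (23) holds for large $C$, because $|L(\tilde P-P)|$ is bounded.

Apply Lemma 2 with $\tilde\nu=\tilde P_k$, so that $\delta\le\eta$. Since the draw belongs to the model, $\tilde P_j=\tilde w_j\tilde\nu^{\tilde b_j}$. The sum in (22) is therefore at least

$$
c\sum_{j\in I}\tilde w_j\min\{(\tilde b_j-b_j)^2,1\}+\lambda\tilde P_I(1)-C\eta(s+\eta).
$$

We have $\|u_*+(|I|/K)u_0\|_v\le Cs$ and $P_I(1)=(|I|/K)\nu(1)+O(s)$. So the last term in (22) is

$$
\int u_*\,d(\tilde\nu-\nu)=-\lambda P_I(1)+O(s\eta).
$$

The two terms in $\lambda$ combine to $\lambda\{\tilde P_I(1)-P_I(1)\}=O(\eta^2)$. The error in the reference cause thus cancels to first order.

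On $\mathcal E$ we have $\tilde P_I(1)\ge\kappa/4-(2R+1)\eta\ge\kappa/8$. The members of $I$ that are not hits therefore have total weight at least $\kappa/16$, and

$$
\sum_{j\in I}\tilde w_j\min\{(\tilde b_j-b_j)^2,1\}\ge\frac{\kappa s^2}{64R^2}.
$$

It follows that $L(\tilde P-P)\ge cs^2-C\eta(s+\eta)$. Absorbing the cross term gives (23).

Finally, $|L(\tilde P-P)|\le C\eta$ and $\eta^2\le\eta$. Hence (23) gives $\eta\ge cs^2$ on $\mathcal E$. Since $s^2\ge\frac18\min(k/n,1)$, this is (4). □

**Proof of Theorem 5.** Sufficiency is Theorem 3. For necessity, suppose that $k\ge c\sqrt n$ along a subsequence and that $\Pi_n$ has the BvM property. For each large $n$ in the subsequence, take the parameter, partition and functional $L$ constructed above, with $\varepsilon=1/2$.

We first show that $L$ annihilates the Gaussian limit. Write $L(\tilde P)=\sum_j\int g_j\,d\tilde P_j$, where $g_j=u_{b_j}$ for $j\in I$, $g_k=u_*$, and $g_j=0$ otherwise. By the definition of $u_*$, we have $\sum_jg_jp_j\equiv0$. The first term of (2) therefore contributes nothing to $L(Z)$. The same identity removes the centring in

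$$
\dot p_j^\top\upsilon=p_j\Big(\upsilon_j^\top z-\sum_lp_l\upsilon_l^\top z\Big),\qquad\upsilon_k=0.
$$

Hence, by orthogonality,

$$
L(Z)=\sum_{j\in I}\int u_{b_j}\,\upsilon_j^\top z\,dP_j=0.
$$

The functionals $L$ have uniformly bounded norms. Applying the two parts of the BvM property, together with (13), we obtain

$$
\sqrt n\,L(\tilde P-P)=o_p(1),\qquad\sqrt n\,\eta=O_p(1),
$$

jointly over the data and the draw. On the other hand, (23) shows that with probability at least $1/2$,

$$
\sqrt n\,L(\tilde P-P)\ge c\sqrt n\,s^2-C\sqrt n\,\eta^2.
$$

The first term on the right is bounded away from zero and the second is $o_p(1)$. This is a contradiction. □

## 8. Treatment for other forms of $p_j$

DH also consider odds of the form $\exp\{\theta_{j1}+\theta_{j2}g(t)\}$. If $g$ is continuously differentiable with $g'>0$ on $[0,1]$, all five theorems remain valid. Indeed, after an affine normalization, $g$ is a change of time that preserves the assumptions and the supremum norm.

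The dependence on time is essential. Suppose the slopes are known to be zero, so that $(p_1,\dots,p_k)$ is a constant vector, and give it the Dirichlet$(1/k,\dots,1/k)$ prior. The posterior of $p_J$ is then a beta law whose parameters exceed the two observed counts by a total of one. Together with (3), this gives $\|\tilde P_J-P_J\|_\infty=O_p(n^{-1/2})$ for every group and every sequence $k$. A large number of causes alone therefore does not produce the bound (4). It arises from the curvature of $b\mapsto e^{bt}$.

## 9. Concluding remarks

Under (A) and (B), the priors proposed by DH satisfy the BvM theorem for grouped cumulative incidence functions over the largest range of $k$ open to any prior on their model. For $\sqrt n\ll k\le n^{1-\gamma}$, the Gaussian finite-dimensional limits remain attainable, but no procedure supported by the model contracts at the root-$n$ rate for all groups.

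The lower bound concerns a single procedure used for all groupings, so it does not exclude a prior designed for one grouping announced in advance. It also concerns posterior distributions rather than posterior means, which need not have the form (1). Finally, its proof uses the common reference cause to control the baseline measure. We leave open the best rate over the smaller class of problems in which every cause is rare.

## References

Andersen, P.K., Borgan, Ø., Gill, R.D., Keiding, N., 1993. Statistical Models Based on Counting Processes. Springer, New York.

Andresen, A., Spokoiny, V., 2014. Critical dimension in profile semiparametric estimation. Electron. J. Statist. 8, 3077–3125.

Bickel, P.J., Ritov, Y., 2003. Nonparametric estimators which can be "plugged-in". Ann. Statist. 31, 1033–1053.

Boucheron, S., Gassiat, E., 2009. A Bernstein–von Mises theorem for discrete probability distributions. Electron. J. Statist. 3, 114–148.

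Castillo, I., Rousseau, J., 2015. A Bernstein–von Mises theorem for smooth functionals in semiparametric models. Ann. Statist. 43, 2353–2383.

Castillo, I., van der Pas, S., 2021. Multiscale Bayesian survival analysis. Ann. Statist. 49, 3559–3582.

De Blasi, P., Hjort, N.L., 2009. The Bernstein–von Mises theorem in semiparametric competing risks models. J. Statist. Plann. Inference 139, 2316–2328.

Ghosal, S., 2000. Asymptotic normality of posterior distributions for exponential families when the number of parameters tends to infinity. J. Multivariate Anal. 74, 49–68.

Hahn, J., Newey, W., 2004. Jackknife and analytical bias reduction for nonlinear panel models. Econometrica 72, 1295–1319.

Han, Y., 2021. On the high accuracy limitation of adaptive property estimation. arXiv:2008.11964.

Hjort, N.L., 1990. Nonparametric Bayes estimators based on beta processes in models for life history data. Ann. Statist. 18, 1259–1294.

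Kasprzak, M.J., Giordano, R., Broderick, T., 2022. How good is your Laplace approximation of the Bayesian posterior? Finite-sample computable error bounds for a variety of useful divergences. arXiv:2209.14992.

Katsevich, A., 2023a. Improved dimension dependence in the Bernstein–von Mises theorem via a new Laplace approximation bound. arXiv:2308.06899 (version of November 2024).

Katsevich, A., 2023b. The Laplace approximation accuracy in high dimensions: a refined analysis and new skew correction. arXiv:2306.07262.

Kim, Y., James, L., Weissbach, R., 2012. Bayesian analysis of multistate event history data: beta-Dirichlet process prior. Biometrika 99, 127–140.

Kim, Y., Lee, J., 2004. A Bernstein–von Mises theorem in the nonparametric right-censoring model. Ann. Statist. 32, 1492–1512.

Portnoy, S., 1988. Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. Ann. Statist. 16, 356–366.

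Ritov, Y., Bickel, P.J., Gamst, A.C., Kleijn, B.J.K., 2014. The Bayesian analysis of complex, high-dimensional models: can it be CODA? Statist. Sci. 29, 619–639.

Rosa, P., 2026. Semiparametric Bernstein–von Mises theorems from Stein's method. arXiv:2609.37939.

Schucany, W.R., Gray, H.L., Owen, D.B., 1971. On bias reduction in estimation. J. Amer. Statist. Assoc. 66, 524–533.

Shaked, M., 1980. On mixtures from exponential families. J. Roy. Statist. Soc. Ser. B 42, 192–198.
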